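\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}

\title{Multi-Score Regression Discontinuity without Continuity:\\ Under Generic Cutoffs, the Degree of the Rule Sets the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-score regression discontinuity design (MRD) relies on continuity of outcomes and of compliance behavior at the cutoffs. We determine what can be learned with neither when the cutoffs are \emph{generic}: they are drawn uniformly from a box, independently of the population, and error probabilities are averaged over the draw. We assume bounded second moments, a score density bounded above and below, a complier share bounded below, and no defiers or indecisive units. For every fixed nonconstant Boolean rule, the minimax rate for estimating a convex average of complier effects, with weights chosen from the scores and cutoffs, is $(\log n)^{-d}$, where $d$ is a one-sided polynomial degree of the rule. For monotone rules, $d$ is the size of the largest AND- or OR-subrule, and our bounds match up to a factor exponential in the number of scores $K$, for all $K\le\log n$. An AND-rule on a small multiple of $\log n$ scores thus yields a polynomial rate without any smoothness. If the complier effect and the complier share are H\"older continuous while baseline outcomes remain arbitrary, the exponent for the effect at the cutoff of a fixed rule is its ordinary polynomial degree. For bounded outcomes, this exponent rises by exactly one half.
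\end{abstract}

\noindent\textbf{Keywords:} Causal Inference, Multi-Score RDD, Boolean Cutoff Rules, Minimax Rates, Hilbert Transform

\section{Introduction}

Many operational decisions compare several measurements with thresholds and combine the results by AND and OR. A production lot may be reworked if it is off target and is also expected to benefit. A loan may be granted if the applicant meets one of several sets of criteria. Such rules leave no overlap between treated and untreated units. Their effects are usually studied with the regression discontinuity design (RDD) and its multi-score extension (MRD).

\citet{schwarz} develop a theory of compliance for these rules. They sort units into compliers, nevertakers, alwaystakers, defiers and indecisive units by asking how treatment would respond to a shift of the cutoffs. They identify the complier effect under two local conditions: category shares are constant near the cutoff, and mean potential outcomes are continuous within each category. They also ask when a multidimensional cutoff effect exists at all, and suggest that estimators could exploit its independence of the direction of approach.

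Such local conditions cannot be verified from one deployment of a rule. A common defense is that the thresholds are arbitrary, so nothing else should happen exactly there. This paper adopts that defense as the assumption and drops the local conditions. The population is fixed and may be discontinuous everywhere. The cutoff vector is drawn independently of it, and guarantees hold on average over the draw. We ask how much a Boolean rule then reveals about treatment effects.

The answer is governed by the algebra of the rule. Under bounds on second moments, on the score density and on the complier share, and without defiers or indecisive units, we prove matching upper and lower bounds in three situations.
\begin{enumerate}
\item If effects are unrestricted, the best rate for a convex average of complier effects with outcome-independent weights is $(\log n)^{-d}$. Here $d$ is a one-sided degree of the rule. An explicit instrumental variable estimator attains this rate and is consistent for the complier effect at the cutoff.
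\item If the complier effect and share are H\"older continuous but the baseline is arbitrary, the rate for the effect at the cutoff is $(\log n)^{-\deg g}$. Here $\deg g$ is the degree of the rule $g$ as a real polynomial, which can exceed $d$.
\item If outcomes are also bounded, the rate is $(\log n)^{-\deg g-1/2}$. It is attained by a nonlinear estimator built from local maxima.
\end{enumerate}

Two consequences run against the intuition from smooth models. First, additional scores help. The corner where the cutoffs meet is informative, and an AND-rule on a small multiple of $\log n$ scores gives a polynomial rate. Second, identifiable nevertakers carry information. For a two-score AND-rule, discarding the nevertakers of a single-score subrule costs at least a factor of order $\log n$.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:theory} presents the framework and the results. Section~\ref{sec:app} specializes them to a rework rule, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendix.

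\section{Related Literature}\label{sec:lit}

The continuity-based analysis of RDD goes back to \citet{hahn}. It was extended to several scores by \citet{papay}, \citet{reardon} and \citet{wong}. \citet{choi} use cross-differences at the corner of an AND-rule to remove partial effects. \citet{imbens} derive minimax linear estimators, and \citet{cattaneo} develop inference along a boundary. These results, like those of \citet{schwarz}, assume continuity or stronger smoothness. At a fixed cutoff, continuity alone does not support informative uniform inference \citep{kamat,bertanha}.

Other sources of credibility have been proposed. \citet{eckles} use known noise in the score. \citet{ganong} treat the location of a policy kink as random and obtain a permutation test. We borrow their view of the threshold. Averaging coverage over locations also appears in the confidence bands of \citet{cai}. Identification at almost every cutoff follows from Lebesgue's differentiation theorem. Our subject is the uniform rate and its dependence on the rule.

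The closest mathematical work lies outside causal inference. \citet{drucker} and \citet{qiao} show that the mean of an arbitrary bounded sequence over a suitably randomized future window can be predicted with optimal squared error of order $1/\log n$. Our lower bounds hide a jump in a Gaussian field indexed by dyadic boxes. This is the binary tree mechanism of differential privacy \citep{dwork,chan}. \citet{matousek} show that the factorization norm of $K$-dimensional boxes is of order $\log^K n$, which is the counterpart of our exponent for AND-rules. \citet{bairaktari} and \citet{harrison} recently proved that $\log^{3/2}n$ is the optimal maximum error for approximately private counting in one dimension. Lemma~\ref{lem:tree} below is a tree argument with the same exponent. We prove it directly, because its combination with further scores requires mean-square control and stability under perturbation.

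Polynomial degrees are standard in the study of Boolean functions \citep{buhrman}. Our one-sided degree is the nondeterministic degree of \citet{dewolf} with a positivity constraint.

\section{Identification and Estimation under Generic Cutoffs}\label{sec:theory}

We first describe the problem and attach two degrees to a rule. We then treat unrestricted effects, and finally smooth effects on a rough baseline.

\subsection{Problem description}

The category of a unit does not change when the cutoffs of the assignment rule move. One population can therefore be confronted with any cutoff vector. Its baseline outcome may jump at one particular cutoff and imitate a treatment effect there, but it cannot do so at most cutoffs at once. To imitate the effect of $I_1\land I_2$, it must reproduce a corner at most locations, which is harder than reproducing an edge. Our theorems measure this difficulty for every rule.

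\subsection{Setup}

Let $g:\{0,1\}^K\to\{0,1\}$ be a known nonconstant Boolean function. For scores $x$ and cutoffs $c$, put
\[
I(x\mid c)=(\ind[x_k>c_k])_{k\le K},\qquad T(x\mid c)=g(I(x\mid c)).
\]
A \emph{population} is a law of $(X,Y(0),Y(1),D^0,D^1)$, where $D^t\in\{0,1\}$ is the treatment received under assignment $t$. Write $Y^t=Y(D^t)$. We observe $c$ and $n$ independent copies of $(X,D,Y)$, where $D=D^T$, $Y=Y^T$ and $T=T(X\mid c)$.

This formulation excludes indecisive units and direct effects of assignment. A unit is a complier if $D^1>D^0$. Define
\[
\pi(x)=\Pr(D^1>D^0\mid X=x),\qquad \tau(x)=\E[Y(1)-Y(0)\mid X=x,\ D^1>D^0].
\]
Fix constants $\Gamma\ge1$, $\pi_0\in(0,1]$ and $\alpha\in(0,1/2)$.

\begin{assumption}[Population]\label{as:pop}
There are no defiers, that is, $D^0\le D^1$. The scores have a density $f$ on $[0,1]^K$ with $\Gamma^{-K}\le f\le\Gamma^K$, and $\pi\ge\pi_0$.
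\end{assumption}

Let $\cP_2$ be the class of such populations with $\E Y(0)^2\le1$ and $\E Y(1)^2\le1$. Let $\cP_\infty$ be the subclass with outcomes in $[0,1]$. The scores may be dependent, and all conditional means and category shares are merely measurable.

\begin{assumption}[Generic cutoffs]\label{as:cut}
The cutoff vector $C$ is uniform on $[1/4,3/4]^K$ and independent of the sampled units.
\end{assumption}

In particular, scores are not manipulated in response to the cutoffs. Probabilities refer to both $C$ and the sample. If the density of $C$ is instead at most $b$ times the uniform one, our upper bounds remain valid with $\alpha$ replaced by $b\alpha$.

When $\tau$ is unrestricted, its value at a point cannot be estimated uniformly, so we consider averages. For a bounded weight function $w\ge0$ on $[0,1]^K$ with $\int w>0$, let
\[
\theta(w)=\frac{\int w\,\pi\tau f}{\int w\,\pi f}.
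\]
A \emph{procedure} chooses $w$ from the cutoffs and the sampled scores, and an estimate $\hat\theta$ from all the data. It may be randomized. The minimax accuracy is
\[
r_n(\cP)=\inf\Big\{r:\ \text{some procedure has }\sup_{P\in\cP}\Pr(|\hat\theta-\theta(w)|>r)\le\alpha\Big\}.
\]
This is the half-length of the best fixed-length confidence interval for any such average.

\subsection{Rule Categorization}

Every function $p$ on $\{0,1\}^K$ is a unique multilinear polynomial $\sum_Sp_S\prod_{k\in S}z_k$. Write $\|p\|=\sum_S|p_S|$. We also use the expansion $p=\sum_S\hat p(S)\chi_S$, where $\chi_S(z)=\prod_{k\in S}(2z_k-1)$. Both expansions have the same degree, $\deg p$.

\begin{definition}
For $t\in\{0,1\}$, let $d_t(g)$ be the smallest degree of a polynomial that is positive where $g=t$ and zero where $g\ne t$. The \emph{one-sided degree} of $g$ is $d(g)=\max\{d_0(g),d_1(g)\}$.
\end{definition}

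Clearly $1\le d(g)\le\deg g\le K$. A \emph{subrule} is obtained by fixing some of the indicators. The rule is \emph{monotone} if it is nondecreasing in each indicator.

\begin{prop}\label{prop:dual}
\begin{enumerate}
\item There is a contrast $v:\{0,1\}^K\to\R$ with $v\ge0$ on $\{g=1\}$, with $2^{-K}\sum_zv(z)g(z)=1$, and with $\hat v(S)=0$ whenever $|S|<d_1(g)$.
\item If $g$ is monotone, then $d_1(g)$ is the largest number of scores in an AND-subrule, and $d_0(g)$ is the largest number in an OR-subrule. One can take $\|\hat v\|_1:=\sum_S|\hat v(S)|=2^K$. There are polynomials $p_t$ of degree $d_t(g)$ with $p_t\ge1$ on $\{g=t\}$, $p_t=0$ elsewhere, and $\|p_t\|\le4^K$.
\end{enumerate}
\end{prop}

For a monotone rule, $d(g)$ is thus the largest number of cutoffs that can be pivotal for one unit at the same time. Table~\ref{tab:deg} gives examples.

\begin{table}[ht]\centering
\begin{tabular}{lccc}\toprule
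Rule & $d(g)$ & $\deg g$ & $\deg g+1/2$\\\midrule
$I_1\land I_2$ or $I_1\lor I_2$ & 2 & 2 & 5/2\\
$(I_1\land I_2)\lor I_3$ & 2 & 3 & 7/2\\
at least two of three & 2 & 3 & 7/2\\
$(I_1\land I_2)\lor(I_3\land I_4)$ & 2 & 4 & 9/2\\
$I_1\land\dots\land I_K$ & $K$ & $K$ & $K+1/2$\\\bottomrule
\end{tabular}
\caption{Exponents of $1/\log n$ in Theorem~\ref{thm:main} and in the two parts of Theorem~\ref{thm:smooth}.}\label{tab:deg}
\end{table}

\subsection{Effect Identification}\label{sec:ident}

We may assume that $d:=d(g)=d_1(g)$. Otherwise, reflect all scores and exchange the labels of treatment and control. This replaces $g(z)$ by $1-g(1-z)$, preserves compliers and monotonicity, and changes the sign of the effects.

For $0<\varepsilon<h\le1/4$ and $L=\log(h/\varepsilon)$, consider the probability density
\[
\kappa(u)=\frac{\ind[\varepsilon<|u|<h]}{2L|u|}.
\]
For $S\subset\{1,\dots,K\}$ and $\varphi\in L^2(\R^K)$, define
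\[
W_S(u)=\prod_{k\in S}\sign(u_k)\prod_{k=1}^K\kappa(u_k),\qquad H_S\varphi(c)=\int W_S(x-c)\varphi(x)\,dx.
\]
Each coordinate in $S$ carries a truncated Hilbert transform divided by $L$. The following classical bound takes the place of continuity.

\begin{lemma}\label{lem:hilbert}
$\|H_S\varphi\|_2\le(2/L)^{|S|}\|\varphi\|_2$. On the integer lattice, with $\kappa(u)=\ind[1\le|u|\le N]/(2L|u|)$ and $L=\sum_{u=1}^N1/u$, the same holds with an absolute constant in place of $2$.
\end{lemma}

Take $v$ from Proposition~\ref{prop:dual} and use the instrument
\[
W(u)=v(I(u\mid0))\prod_k\kappa(u_k)=\sum_S\hat v(S)W_S(u),\qquad h=\frac14,\quad L=\frac{\log n}{K}.
\]
For $V\in\{Y,D\}$, let $\hat m_V=n^{-1}\sum_iW(X_i-c)V_i$. Our procedure is
\begin{equation}\label{eq:est}
\hat\theta=\hat m_Y/\hat m_D,\qquad w(x)=W(x-c)\,T(x\mid c).
\end{equation}
By Proposition~\ref{prop:dual}, $w$ is a probability density on $[0,1]^K$. Negative values of the instrument fall only on units that are not assigned to treatment.

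Put $m_Y=\int w\pi\tau f$ and $m_D=\int w\pi f$, so that $\theta(w)=m_Y/m_D$. Let $\varphi_V(x)=\E[V^0\mid X=x]f(x)$, extended by zero outside the cube. Since $V=V^0+(V^1-V^0)T$,
\[
\E[\hat m_V\mid C=c]-m_V=\sum_{|S|\ge d}\hat v(S)\,H_S\varphi_V(c).
\]
The function $\varphi_V$ does not depend on $c$, and $\|\varphi_V\|_2^2\le2\Gamma^K$. Suppose $L\ge2$. By Lemma~\ref{lem:hilbert}, the integral over $c$ of the squared bias is at most $2\Gamma^K\|\hat v\|_1^2(2/L)^{2d}$.

Next, $Y^2\le Y(0)^2+Y(1)^2$ and $D^2\le1$, so the integral over $c$ of the variance is at most $2\|W\|_2^2/n$. From $\|\kappa\|_2^2\le1/(2L^2\varepsilon)$ and $\varepsilon^{-K}=4^Kn$, we get
\[
\|W\|_2^2/n\le\|\hat v\|_1^2(2/L^2)^K\le\|\hat v\|_1^2(2/L)^{2d}.
\]
The density of $C$ is at most $2^K$. Hence
\begin{equation}\label{eq:mse}
\E(\hat m_V-m_V)^2\le\rho^2,\qquad \rho:=2(2\Gamma)^{K/2}\|\hat v\|_1(2/L)^d.
\end{equation}
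By Chebyshev's inequality, the set
\[
\{\vartheta:\ |\hat m_Y-\vartheta\hat m_D|\le(1+|\vartheta|)\rho\sqrt{2/\alpha}\}
\]
covers $\theta(w)$ with probability at least $1-\alpha$ in finite samples. Our first theorem shows that no other estimator or choice of weights has a better exponent.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:pop} and~\ref{as:cut} hold, and let $\cP$ be $\cP_2$ or $\cP_\infty$.
\begin{enumerate}
\item For every fixed nonconstant rule $g$,
\[
r_n(\cP)\asymp(\log n)^{-d(g)}.
\]
The procedure \eqref{eq:est} attains this rate. The lower bound already holds for binary outcomes, independent uniform scores and full compliance.
\item There is a constant $A$, depending only on $(\alpha,\Gamma,\pi_0)$, such that for all $n\ge3$, all $K\le\log n$ and all nonconstant monotone rules,
\[
A^{-K}\Big(\frac K{\log n}\Big)^{d(g)}\le r_n(\cP)\le A^{K}\Big(\frac K{\log n}\Big)^{d(g)}.
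\]
\item For every fixed rule and population in $\cP_2$, the estimator \eqref{eq:est} converges in probability to $\tau(C)$.
\end{enumerate}
\end{theorem}

Part 3 recovers the complier effect at the cutoff without either of the two local conditions. For a monotone rule, the optimal procedure has a simple form. One keeps the units for which the rule reduces to a chosen largest AND- or OR-subrule, on scores $S$, and instruments with a truncated, kernel-weighted version of $\prod_{k\in S}(X_k-c_k)^{-1}$. Substituting into part 2 gives the following.

\begin{corollary}\label{cor:many}
In the setting of Theorem~\ref{thm:main}, let $g$ be the AND of $K=\lfloor\lambda\log n\rfloor$ indicators, with $0<\lambda\le1/(2A)$. Then $n^{-a}\le r_n(\cP)\le n^{-b}$ for some $a,b>0$ and all large $n$. If instead $K=o(\log n)$, then $r_n(\cP)\ge n^{-o(1)}$ for every sequence of nonconstant monotone rules.
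\end{corollary}

\subsection{Smooth Effects on a Rough Baseline}

Suppose now that the effect at the corner does not depend on the direction of approach, in the following quantitative sense.

\begin{assumption}[Smooth effects]\label{as:smooth}
$|\tau|\le1$, and $\tau$ and $\pi$ are H\"older continuous with a fixed exponent $\beta\in(0,1]$ and a fixed constant.
\end{assumption}

Let $\cS_2\subset\cP_2$ and $\cS_\infty\subset\cP_\infty$ be the corresponding classes. Baseline outcomes, the density $f$ and the split between nevertakers and alwaystakers may still be discontinuous everywhere. Define $s_n$ like $r_n$, but with the target $\tau(C)$.

Under Assumption~\ref{as:smooth}, the instrument may change sign among assigned units. We can then use $W_S$ for a set $S$ of maximal size with $\hat g(S)\ne0$. If outcomes are bounded, there is a further gain. The maximum over a shrinking neighborhood can only decrease, and it decreases by at most one in total. Over $J$ scales, its typical step is therefore at most of order $1/J$, whereas the steps of a local mean can be of order $1/\sqrt J$.

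\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{as:pop}--\ref{as:smooth} hold. For every fixed nonconstant rule $g$,
\[
s_n(\cS_2)\asymp(\log n)^{-\deg g},\qquad s_n(\cS_\infty)\asymp(\log n)^{-\deg g-1/2}.
\]
Both lower bounds already hold for constant effects, independent uniform scores and full compliance.
\end{theorem}

For bounded outcomes, smoothness of the effect and the complier share is thus worth exactly $\deg g-d(g)+1/2$ powers of $\log n$. In contrast, Theorem~\ref{thm:main} shows that boundedness alone does not change the exponent.

\section{Application to a Rework Rule}\label{sec:app}

In the LED process of \citet{schwarz}, a lot is assigned to rework by $T=I_1\land I_2$, where the scores measure color distance and expected yield improvement. A cautious operator may veto the assignment. If the veto criterion stays fixed when the cutoffs move, all lots are compliers or nevertakers. The outcome is a yield in $[0,1]$. Under our assumptions, the exponent is $2$ for unrestricted effects and $5/2$ for smooth effects.

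The instrument in \eqref{eq:est} is a truncation of $1/((X_1-c_1)(X_2-c_2))$ and uses all four quadrants. Lots with $X_2\le c_2$ are nevertakers of the subrule $I_1$. Under the local conditions of \citet{schwarz}, they can be dropped. Without those conditions, they are needed for the optimal rate.

\begin{corollary}\label{cor:drop}
In the setting of Theorem~\ref{thm:main} with $g=I_1\land I_2$, every procedure that ignores the outcomes of units with $X_2\le c_2$ has worst-case accuracy at least of order $1/\log n$. The minimax accuracy is of order $1/\log^2n$.
\end{corollary}

\begin{proof}
Consider full compliance, uniform scores and outcomes that are independent of $X_2$. The retained data can be simulated from a single-score design by adding independent $X_2$ and $C_2$. The target $\theta(w)$ is the single-score target with weight $\int w\,dx_2$. Apply Theorem~\ref{thm:main} with $K=1$ and with $K=2$.
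\end{proof}

These are comparisons of rates, and we analyze no data. Our constants are not optimized. At the sample size of that study, about nine thousand lots, the bound \eqref{eq:mse} is too large to be informative.

\section{Conclusion}\label{sec:concl}

Generic cutoffs can replace continuity in MRD, and under our assumptions the resulting rate is determined by a degree of the assignment rule. The one-sided degree governs unrestricted effects. The ordinary degree governs smooth effects, with an extra half power for bounded outcomes. For a fixed rule, the rates are logarithmic, which shows how much of the usual polynomial precision comes from smoothness of the baseline. Polynomial precision returns for AND-rules on a small multiple of $\log n$ scores.

The guarantees hold on average over cutoffs and do not protect against a threshold placed deliberately at a break in the baseline. Exact constants, and outcome-dependent weights for bounded outcomes, are left open.

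\appendix
\section{Proofs}

The letter $A$ denotes positive constants that may change from line to line. In the proofs of parts 1 and 2 of Theorem~\ref{thm:main}, they depend only on $(\alpha,\Gamma,\pi_0)$. In the proof of Theorem~\ref{thm:smooth}, they may also depend on $g$ and on the H\"older parameters, and $O_p$ statements are uniform over the class.

\subsection{Rule categorization}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\Pi$ be the space of polynomials of degree less than $d_1(g)$. Restrict to $\{g=1\}$ those members of $\Pi$ that vanish on $\{g=0\}$. The resulting subspace contains no strictly positive vector. By the separating hyperplane theorem, it is orthogonal to some nonzero vector $u\ge0$.

The functional $p\mapsto\sum_{g(z)=1}u(z)p(z)$ on $\Pi$ therefore depends only on the restriction of $p$ to $\{g=0\}$. So it equals $-\sum_{g(z)=0}u'(z)p(z)$ for some $u'$. The function equal to $u$ on $\{g=1\}$ and to $u'$ on $\{g=0\}$ is orthogonal to $\Pi$. Rescaling it gives $v$.

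If a subrule is the AND of the indicators in $S$, then any polynomial admissible for $d_1$ restricts to a nonzero multiple of $\prod_{k\in S}z_k$. Hence $d_1\ge|S|$.

Now let $g$ be monotone, and let $\mathcal M$ be the family of supports of the minimal points of $\{g=1\}$. For $S\in\mathcal M$, setting the other indicators to zero gives the AND-subrule on $S$. The polynomial $p_1=\sum_{S\in\mathcal M}\prod_{k\in S}z_k$ is at least one on $\{g=1\}$ and zero elsewhere. Thus $d_1=\max_{S\in\mathcal M}|S|$ and $\|p_1\|\le2^K$. For a largest $S\in\mathcal M$, take
\[
v(z)=2^K\chi_S(z)\,\ind[z_k=0\text{ for }k\notin S]=2^{|S|}\chi_S(z)\prod_{k\notin S}(1-\chi_{\{k\}}(z)).
\]
It has the required properties, and $\|\hat v\|_1=2^K$. Applying the same argument to $1-g(1-z)$ gives the claims for $d_0$. The substitution $z\mapsto1-z$ multiplies $\|p\|$ by at most $2^K$.
\end{proof}

\subsection{Upper bounds for unrestricted effects}

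\begin{proof}[Proof of Lemma~\ref{lem:hilbert}]
The Fourier transform of $\kappa$ is bounded by one. That of $\kappa\cdot\sign$ has modulus $L^{-1}|\int_\varepsilon^h\sin(\xi u)\,du/u|$. This is at most $2/L$, because $\int_0^y\sin(u)\,du/u\in[0,2]$ for all $y\ge0$. Multiply over coordinates and apply Plancherel's theorem. On the lattice, use the boundedness of $\sum_{u=1}^N\sin(\xi u)/u$, uniformly in $N$ and $\xi$ \citep{zygmund}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $K\le\log n$ and $\lambda_0=\pi_0\Gamma^{-K}$, so that $m_D\ge\lambda_0$. The weight $w$ is a probability density in $x-c$. Fubini's theorem therefore gives $\E|m_Y|\le2^K\E|Y^1-Y^0|\le2^{K+1}$. Outside an event of probability $\alpha/3$,
\[
|\theta(w)|\le\Theta:=3\cdot2^{K+1}/(\alpha\lambda_0).
\]

Put $\rho'=\rho\sqrt{3/\alpha}$, and suppose that $L\ge2$ and $\rho'\le\lambda_0/2$. By \eqref{eq:mse}, both $|\hat m_V-m_V|$ are at most $\rho'$ outside an event of probability $2\alpha/3$. With probability at least $1-\alpha$, then,
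\[
|\hat\theta-\theta(w)|=\frac{|(\hat m_Y-m_Y)-\theta(w)(\hat m_D-m_D)|}{\hat m_D}\le\frac{2(1+\Theta)\rho'}{\lambda_0}.
\]
For a fixed rule, this case applies for all large $n$.

In the remaining cases, $\|\hat v\|_1L^{-d}\ge A^{-K}$, since $\|\hat v\|_1\ge\max|v|\ge1$. We then report the estimate zero, whose error is at most $\Theta$ with probability at least $1-\alpha$. In all cases,
\[
r_n(\cP_\infty)\le r_n(\cP_2)\le A^K\|\hat v\|_1(K/\log n)^d.
\]
With Proposition~\ref{prop:dual}, this proves the upper bounds in parts 1 and 2.

For part 3, fix $0<\delta<1/4$. The density $W(u)T(u\mid0)$ puts mass at most $\|\hat v\|_1K\log(1/(4\delta))/L\to0$ outside $[-\delta,\delta]^K$. It is thus an approximate identity. As functions of $c$, we have $m_Y\to\pi\tau f$ and $m_D\to\pi f$ in $L^1$. Together with \eqref{eq:mse} and $\pi f\ge\lambda_0$, this gives $\hat\theta\to\tau(C)$ in probability.
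\end{proof}

\subsection{Lower bounds}

Fix $\eta=(1-2\alpha)/5$. The next lemma builds a random baseline that does not depend on the cutoffs, yet can absorb any low-degree polynomial in their indicators.

\begin{lemma}\label{lem:hide}
Let $n\ge3$ and $1\le r\le K\le\log n$. There are a number $\delta_0$ with $A^{-K}(K/\log n)^r\le\delta_0\le1$ and a Gaussian field $G$ on $[0,1]^K$ with the following properties. Each $G(x)$ is standard normal, and $G$ is constant on each cube of a partition into at most $n^{AK}$ cubes. For almost every $c$, there is a set $N_c$ of measure at most $\eta/n$ such that every polynomial $p$ of degree at most $r$ has an associated function $\tilde p$ satisfying:
\begin{enumerate}
\item $\tilde p(x)\ge p(I(x\mid c))$ almost everywhere, with equality outside $N_c$;
\item the laws of $G$ and $G+\delta\tilde p$ are within $|\delta|\,\|p\|/\delta_0$ in total variation, for all $\delta\in\R$.
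\end{enumerate}
\end{lemma}

\begin{proof}
A dyadic box of level $j\in\{0,1,\dots\}^K$ is a product of dyadic intervals of lengths $2^{-j_k}$. Write $|j|=\sum_kj_k$, and put $m=\lceil2\log_2(16^Kn/\eta)\rceil\le A\log n$. Let $\mathcal J$ be the set of levels with $|j|\le m$ and at most $r$ nonzero entries. Its size satisfies $M\le2^K\binom{m+r}r$.

We use two bounds on $M$. From $\binom{m+r}r\le(e(m+r)/r)^r$ and $(K/r)^r\le2^K$, we get $M\le A^K(\log n/K)^r$. From $\binom{m+r}ry^m(1-y)^r\le1$ at $y=2^{-1/2}$, we get $M\le8^K2^{m/2}$.

With independent standard normal variables $\xi_R$, define
\[
G=M^{-1/2}\sum_R\xi_R\ind_R,
\]
where the sum runs over all boxes with level in $\mathcal J$. Each point lies in $M$ such boxes, and $G$ is constant on dyadic cubes of side $2^{-m}$.

Let no $c_k$ be a dyadic rational, and let $Q_l(c_k)$ be the dyadic interval of level $l$ containing $c_k$. Call a box of level $j\in\mathcal J$ \emph{near} if $|j|=m$ and, for each $k$, its $k$th side is $Q_{j_k}(c_k)$ or the sibling of that interval. There are at most $2^KM$ near boxes. Let $U$ be the sum of their indicators and $N_c$ their union. The measure of $N_c$ is at most $2^KM2^{-m}\le16^K2^{-m/2}\le\eta/n$.

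Up to a null set, $(c_k,1)$ is a disjoint union of siblings of the intervals $Q_l(c_k)$, with at most one for each $l\ge1$. For $|S|\le r$, the function $O_S=\prod_{k\in S}\ind[x_k>c_k]$ is therefore the indicator of a disjoint union of dyadic boxes, with at most one of each level. Let $U_S$ be the sum of the indicators of those with $|j|\le m$. There are at most $M$ of them.

Each remaining box has an ancestor of some level $j'\le j$ with $|j'|=m$. This ancestor is near: its $k$th side is $Q_{j'_k}(c_k)$ if $j'_k<j_k$ or $j_k=0$, and is the sibling otherwise. Hence $0\le O_S-U_S\le U$, and
\[
\tilde p=\sum_Sp_SU_S+\|p\|\,U
\]
has property 1.

The coefficients of $\tilde p$ on the box indicators have Euclidean norm at most $2^{K+1}\|p\|\sqrt M$. Adding $\delta\tilde p$ to $G$ thus shifts $\xi$ by a vector of norm at most $2^{K+1}|\delta|\,\|p\|M$. The total variation distance between a standard Gaussian vector and its shift is at most the norm of the shift. Take $\delta_0=1/(2^{K+1}M)$.
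\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Choose polynomials $p_0,p_1$ of degree at most $d$, with $p_t\ge1$ on $\{g=t\}$ and $p_t=0$ elsewhere. Apply Lemma~\ref{lem:hide} with $r=d$, and put $\delta=\eta\delta_0/(\|p_0\|+\|p_1\|)\le1$.

Let $G_0,G_1$ be independent copies of $G$, and let $\Phi$ be the standard normal distribution function. Consider the random population with uniform scores, full compliance and $Y(t)=\ind[\zeta\le\Phi(G_t(X))]$, where $\zeta$ is an independent uniform variable. It lies in $\cP_\infty$ and is independent of $C$. Given $C=c$, define a second population from
\[
G_0'=G_0-\delta\tilde p_1,\qquad G_1'=G_1+\delta\tilde p_0,
\]
and generate its sample from the same $(X_i,\zeta_i)$. We record three facts.

First, $p_1$ vanishes where $Y(0)$ is observed, and $p_0$ vanishes where $Y(1)$ is observed. The two samples therefore coincide unless some $X_i$ lies in $N_c$, which has probability at most $\eta$.

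Second, given $c$, the laws of $(G_0,G_1)$ and $(G_0',G_1')$ are within $\eta$ in total variation.

Third, the targets differ. Both $\tilde p_t$ are nonnegative, and at almost every point one of them is at least one. Put $b=2/\sqrt\eta$. Then $\tau'\ge\tau$ almost everywhere, and $\tau'-\tau\ge\delta\Phi'(b+1)$ wherever $|G_0|,|G_1|\le b$. The weight $w$ is the same for both samples and is independent of the fields. The share of its mass on which $\max_t|G_t|>b$ has mean at most $2/b^2$, so it exceeds $1/2$ with probability at most $\eta$. Outside that event,
\[
\theta'(w)-\theta(w)\ge\delta\Phi'(b+1)/2.
\]

Suppose that a procedure has accuracy less than $\delta\Phi'(b+1)/4$ on $\cP_\infty$. It succeeds on the first sample with probability at least $1-\alpha$. By the second fact, it succeeds on the second sample with probability at least $1-\alpha-\eta$. By the other two facts, it succeeds on both with probability at most $2\eta$. Thus $2-2\alpha-\eta\le1+2\eta$, which contradicts the choice of $\eta$. We conclude that
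\[
r_n(\cP_2)\ge r_n(\cP_\infty)\ge\frac{A^{-K}(K/\log n)^d}{\|p_0\|+\|p_1\|}.
\]
This gives part 1, and part 2 follows from Proposition~\ref{prop:dual}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:smooth}]
Apply Lemma~\ref{lem:hide} with $p=g$ and $r=\deg g$, and put $\delta=\eta\delta_0/\|g\|\le1$. Let $P(G,\Delta)$ have uniform scores, full compliance and
\[
Y(0)=\mu+\lambda G(X),\qquad Y(1)=Y(0)+\Delta.
\]

For $\cS_2$, take $\mu=0$ and $\lambda=\sqrt\eta/2$. With probability at least $1-\eta$, we have $\int G^2\le1/\eta$. For $\cS_\infty$, a union bound over the cubes gives $\max|G|\le A\sqrt{\log n}$ with probability at least $1-\eta$, for some $A\ge1$. Take $\mu=1/2$ and $\lambda=1/(4A\sqrt{\log n})$. In either case, both $P(G,0)$ and $P(G,\lambda\delta)$ lie in the class with probability at least $1-\eta$.

Suppose that an estimator has accuracy less than $\lambda\delta/2$. Averaged over $G$, it succeeds under each of these two populations with probability at least $1-\alpha-\eta$. By Lemma~\ref{lem:hide}, it succeeds under $P(G+\delta\tilde g,0)$ with probability at least $1-\alpha-2\eta$.

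The samples from $P(G+\delta\tilde g,0)$ and $P(G,\lambda\delta)$ coincide unless some $X_i$ lies in $N_c$, while the targets differ by $\lambda\delta$. Hence $2-2\alpha-3\eta\le1+\eta$, a contradiction. Finally, $\lambda\delta$ is at least of the claimed order in each case.
\end{proof}

\subsection{Upper bounds for smooth effects}

Fix $S$ with $|S|=\deg g$ and $\hat g(S)\ne0$. After relabeling the scores, assume $1\in S$.

\begin{proof}[Proof of the upper bound for $\cS_2$]
Use the estimator $\hat m_Y/\hat m_D$ with instrument $W_S$, $h=n^{-1/(4K)}$ and $\varepsilon=h^2$. Then $L\asymp\log n$. As in Section~\ref{sec:ident}, the variances averaged over $C$ are $O(\varepsilon^{-K}/n)=O(n^{-1/2})$.

The conditional mean of $\hat m_Y-\tau(c)\hat m_D$ is
\[
H_S\varphi_Y(c)-\tau(c)H_S\varphi_D(c)+\int W_S(x-c)\,T(x\mid c)\,(\tau(x)-\tau(c))\,\pi(x)f(x)\,dx.
\]
The first two terms are $O_p(L^{-|S|})$ by Lemma~\ref{lem:hilbert}, and the third is $O(h^\beta)$.

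Writing $\triangle$ for the symmetric difference, the conditional mean of $\hat m_D$ is
\[
H_S\varphi_D+\sum_{S'}\hat g(S')H_{S\triangle S'}(\pi f)=\hat g(S)H_\emptyset(\pi f)+O_p(1/L).
\]
Since $H_\emptyset(\pi f)\ge\pi_0\Gamma^{-K}$ on the support of $C$, the ratio equals $\tau(C)+O_p(L^{-\deg g})$.
\end{proof}

For bounded outcomes, we first estimate a jump in one dimension. It is essential that the leading error depends only on the baseline and on the position of the jump.

\begin{lemma}\label{lem:tree}
For every positive integer $J$, there is a map $\hat\Delta(b,\ell)$ of a sequence $b\in\R^{9^J}$ and an index $\ell$, not using $b_\ell$, with the following property. For each $a\in[0,1]^{9^J}$, there are an exceptional set $E_a$ of indices and a function $e_a$ vanishing on $E_a$ such that, for uniform $\ell$,
\[
\Pr(\ell\in E_a)\le Ae^{-J/A},\qquad|e_a|\le A/J,\qquad\E\,e_a(\ell)^2\le AJ^{-3}.
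\]
If $\ell\notin E_a$, $u,\Delta\in\R$, and $|b_i-a_i-u-\Delta\ind[i>\ell]|\le\nu\le1/J$ for all $i\ne\ell$, then
\[
|\hat\Delta(b,\ell)-\Delta-e_a(\ell)|\le16\nu.
\]
\end{lemma}

\begin{proof}
\emph{The estimator.} Split the indices repeatedly into three consecutive blocks of equal size. Let $Q_0\supset\dots\supset Q_J$ be the blocks containing $\ell$. Let $q_j\in\{1,2,3\}$ be the position of $Q_j$ among the children of $Q_{j-1}$. For uniform $\ell$, the $q_j$ are independent and uniform. Put $\gamma=300/J$ and $\sigma_i=\ind[i>\ell]$.

For a sequence $y$, let $x_{j1},x_{j2},x_{j3}$ be its maxima over the three children of $Q_{j-1}$, omitting the index $\ell$. Define
\[
\bar x_{jq}=\max\{x_{jq},\ \max_{q'}x_{jq'}-10\gamma\},\qquad
\psi_j(y)=\bar x_{j,q_j+1}-\bar x_{j,q_j-1},\qquad Z(y)=\sum_{j=1}^J\psi_j(y),
\]
with the second subscript read cyclically. The statistic $Z$ is unchanged by adding a constant to $y$, and it is $2J$-Lipschitz in the supremum norm.

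Let $t_0$ be a median of $x_{j3}(b)-x_{j1}(b)$ over the levels with $q_j=2$, or zero if there are none. Let $\hat\Delta$ be the smallest minimizer of $|Z(b-t\sigma)|$ over $t\in[t_0-3\gamma,t_0+3\gamma]$.

\emph{The exceptional set.} In this step, compute all maxima from $a$ without omitting $\ell$, and call the resulting statistic $Z_0$. The three possible values of $\psi_j$ given $Q_{j-1}$ sum to zero, and $|\psi_j|\le10\gamma$. So $Z_0$ is a sum of martingale differences, with $\E Z_0^2\le100\gamma^2J$.

Call level $j$ \emph{rough} if the three maxima differ by more than $\gamma$, and let $R$ be the number of rough levels. Let $E_a$ consist of the indices for which one of the following conditions fails:
\begin{enumerate}
\item[(a)] $|Z_0|\le\gamma J/4$;
\item[(b)] at least $0.3J$ levels have $q_j=2$;
\item[(c)] $R\le J/50$;
\item[(d)] $\ell$ is not the first maximizer of $a$ in any of $Q_0,\dots,Q_J$.
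\end{enumerate}
Conditions (a) and (b) fail with probability at most $Ae^{-J/A}$, by the Azuma--Hoeffding inequality. Condition (d) fails with probability at most $\sum_{j=0}^J3^{j-2J}\le2\cdot3^{-J}$.

For (c), let $R'$ count the levels with $\max_{Q_j}a<\max_{Q_{j-1}}a-\gamma$. Since $a$ takes values in $[0,1]$, we have $R'\le1/\gamma=J/300$. At a rough level, such a drop has conditional probability at least $1/3$. Thus $R'-R/3$ is the final value of a submartingale that starts at zero and has increments bounded by one. If (c) fails, this value is below $-J/300$, which has probability at most $e^{-J/A}$.

\emph{The error.} Let $\ell\notin E_a$. By (d), omitting $\ell$ changes none of the maxima of $a$. Put $F(s)=Z(a+s\sigma)$ for $|s|\le5\gamma$, so that $F(0)=Z_0$.

Adding $s\sigma$ moves each maximum by an amount between $0$ and $s$. At a level that is not rough, the maxima then differ by at most $6\gamma$, so $\bar x_{jq}=x_{jq}$. The two children entering $\psi_j$ lie on opposite sides of $\ell$ if $q_j=2$, and on the same side otherwise. Hence at such a level
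\[
\psi_j(a+s\sigma)=\psi_j(a)+s\,\ind[q_j=2].
\]
At a rough level, $\psi_j(a+s\sigma)$ is $1$-Lipschitz in $s$, being the difference of two nondecreasing $1$-Lipschitz functions. By (b) and (c), for $s<s'$,
\begin{equation}\label{eq:slope}
F(s')-F(s)\ge(0.3J-2R)(s'-s)\ge(s'-s)J/4.
\end{equation}
By (a), $F$ has a unique root $s^*$, and $|s^*|\le4|Z_0|/J\le\gamma$. Set $e_a(\ell)=-s^*$. Then $\E e_a^2\le1600\gamma^2/J\le AJ^{-3}$.

Finally, let $b$ be as in the statement. More than half of the levels with $q_j=2$ are not rough, so $|t_0-\Delta|\le\gamma+2\nu\le2\gamma$. The search interval therefore contains $\Delta-s^*$ and lies within $5\gamma$ of $\Delta$. On this interval, $|Z(b-t\sigma)-F(\Delta-t)|\le2J\nu$. The minimizer thus satisfies $|F(\Delta-\hat\Delta)|\le4J\nu$, and \eqref{eq:slope} gives $|\hat\Delta-\Delta+s^*|\le16\nu$.
\end{proof}

\begin{proof}[Proof of the upper bound for $\cS_\infty$]
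For $V\in\{Y,D\}$, let $\Delta_V(x)=\E[V^1-V^0\mid X=x]$. The functions $\Delta_Y=\pi\tau$ and $\Delta_D=\pi\ge\pi_0$ are H\"older continuous and bounded by one. It suffices to estimate each $\Delta:=\Delta_V(C)$ at the claimed rate and take the ratio.

\emph{Cell means.} Let $J=\lfloor\log_3n/(12K)\rfloor$ and $N=3^J$. Partition $[0,1]^K$ into cubes of side $N^{-3}$, indexed by $i\in\{1,\dots,N^3\}^K$. Let $b(i)$ be the sample mean of $V$ in cube $i$, and let $a(i)=\E[V^0\mid X\in\text{cube }i]\in[0,1]$. The array $a$ does not depend on $C$. Let $\ell$ index the cube containing $C$, and put $z(i)=(\ind[i_k>\ell_k])_k$.

There are at most $n^{1/4}$ cubes, each of probability at least $\Gamma^{-K}n^{-1/4}$. By Chernoff's and Hoeffding's inequalities, with probability tending to one, all sample means are within $n^{-1/4}$ of their population values given $C$. On that event, for all $i$ with $1\le|i_k-\ell_k|\le N^2$ for every $k$,
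\begin{equation}\label{eq:cells}
|b(i)-a(i)-\Delta\,g(z(i))|\le\nu:=A(n^{-1/4}+N^{-\beta}).
\end{equation}
Note that $\nu$ is smaller than any power of $1/J$ for large $n$.

\emph{The first score.} Write $i=(i_1,i')$, and likewise for $\ell$ and $z$. Divide the range of $i_1$ into $N$ consecutive blocks of $N^2=9^J$ indices. For each $i'$ with $1\le|i_k-\ell_k|\le N$ for all $k\ge2$, apply Lemma~\ref{lem:tree} to $b(\cdot,i')$ on the block containing $\ell_1$. Truncate the result to $[-2,2]$ and call it $\hat\Delta(i')$.

By \eqref{eq:cells}, the lemma applies with level $\Delta g(0,z')$ and jump $\Delta\,\partial g(z')$, where $z'=z'(i')$ and $\partial g(z')=g(1,z')-g(0,z')$. For large $n$,
\[
|\hat\Delta(i')-\Delta\,\partial g(z')-e(\ell_1,i')|\le16\nu+3\chi(\ell_1,i').
\]
Here $e$ is the error function and $\chi$ is the indicator of the exceptional set from the lemma. Both are determined by $a$ and are defined for all $(\ell_1,i')$ in the grid. In particular, they do not depend on $\ell'$. We extend them by zero outside the grid.

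\emph{The other scores.} Let $S'=S\setminus\{1\}$. Let $W_{S'}$ and $H_{S'}$ be the lattice versions on $\mathbb Z^{K-1}$ from Lemma~\ref{lem:hilbert}, with range $N$, so that $L\asymp J$. If $K=1$, they are the identity. Estimate $\Delta$ by
\[
\tilde\Delta=\frac1{2\hat g(S)}\sum_{i'}W_{S'}(i'-\ell')\,\hat\Delta(i').
\]
The absolute values of $W_{S'}$ sum to one and give equal mass to all orthants. Hence $\sum_{i'}W_{S'}(i'-\ell')\,\partial g(z')$ is the mean of $\chi_{S'}\partial g$ over $\{0,1\}^{K-1}$, which is $2\hat g(S)$. Therefore
\[
2|\hat g(S)|\,|\tilde\Delta-\Delta|\le\big|H_{S'}[e(\ell_1,\cdot)](\ell')\big|+16\nu+3H_\emptyset[\chi(\ell_1,\cdot)](\ell').
\]

The law of $\ell$ is at most $2^K$ times the uniform law on the grid. Average first over $\ell'$ using Lemma~\ref{lem:hilbert}, and then over $\ell_1$ using Lemma~\ref{lem:tree}. The first term on the right has mean square at most $AJ^{-2(\deg g-1)}J^{-3}$. The last term has mean at most $Ae^{-J/A}$. Thus $\tilde\Delta-\Delta=O_p(J^{-\deg g-1/2})$, and $J\asymp\log n$.
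\end{proof}

\end{document}
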